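\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Reg}{\mathrm{Reg}^T_{\mathrm{beam},\delta}}
\newcommand{\Phibeam}{\Phi_{\mathrm{beam}}}
\newcommand{\Phiproj}{\Phi_{\mathrm{proj}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\contribution}[2]{\medskip\noindent\hspace{.1in}\begin{minipage}{0.95\textwidth}\textbf{Contribution #1:} #2\end{minipage}\medskip}

\title{On the Intractability of Beam-Search Deviations\\ over General Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
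A player who shifts her strategy by a fixed vector of length at most $\delta$ needs a rule for staying feasible. She can project back onto her strategy set, or she can stop where she meets its boundary. Cai, Daskalakis, Luo, Wei and Zheng showed that Online Gradient Descent has $O(\sqrt T)$ regret against the first kind of deviation, and can have linear regret against the second, which they call \emph{beam-search} deviations. This left open whether another algorithm can handle them.

We show that over general convex sets the obstacle is computational, and that it affects every algorithm. On any well-rounded body in $\R^d$, beam regret $\widetilde O(\sqrt{dT})$ is attainable with $2^{O(d\log T)}$ oracle calls. However, a learner that makes at most $2^{d/4}$ calls to membership, projection, linear optimization and beam oracles can be forced to have regret $\delta T/\poly(d)$, for horizons up to $2^{\Omega(d^{1/5})}$ and with oblivious linear rewards. If one-way functions exist, the same regret bound holds at every polynomial horizon for polynomial-time learners, on explicitly given bodies with polynomial-time projections. In the oracle model, we also prove that computing a $\delta/\poly(d)$-approximate beam equilibrium takes $2^{\Omega(d^{1/5})}$ queries, even for two players whose utilities are linear in their own strategies. The main tool is a simulation theorem: over a suitably constructed convex set, beam deviations reproduce any exponentially large family of smooth deviations of the Euclidean ball.
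\end{abstract}

\section{Introduction}
A $\Phi$-equilibrium \cite{GJ03} is a distribution over strategy profiles from which no player gains by applying a map in $\Phi$ to her strategy. Cai, Daskalakis, Luo, Wei and Zheng \cite{CDL24} use this concept to obtain tractable notions of stability in non-concave games. They consider deviations that move a strategy by at most $\delta$, and allow an error $\varepsilon>\delta^2L/2$, where $L$ is the smoothness of the utilities. In this \emph{first-order stationary regime} they give efficient algorithms for several infinite families of deviations. Their hardness results for local deviations concern smaller errors, at which the curvature of the utilities matters.

One family in their paper is left unclassified. Consider the shift $z\mapsto z+v$, with $\|v\|\le\delta$, on a convex set $\X$. If infeasible points are projected back, we get the family $\Phiproj(\delta)$, and Online Gradient Descent (GD) has regret $O(\sqrt T)$. If the shift is instead cut short at the boundary, we get the \emph{beam-search} family $\Phibeam(\delta)$. Both families have $d$ real parameters, and they agree at every point at distance at least $\delta$ from the boundary. Yet GD has linear $\Phibeam(\delta)$-regret on a triangle \cite[Appendix G]{CDL24}. That example concerns one algorithm, and so it raises the following question.

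\medskip
\noindent\textbf{Question:} \emph{Is there an efficient algorithm for beam regret, or for beam equilibria in the first-order stationary regime? Or can the rule used at the boundary decide tractability?}

\subsection{Contributions}
We show that the boundary rule does decide tractability. Call a compact convex set \emph{standard} if it has diameter at most $3$ and contains a known ball of radius $1/4$. All our hard sets are standard, and all our lower bounds allow randomized algorithms. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering\small
\caption{Projection and beam deviations over standard bodies in $\R^d$, with $\delta\in(0,1]$ and utilities that are linear and $1$-Lipschitz in the player's own strategy. The constants $c_0$ and $C$ are absolute.}
\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
 & $\Phiproj(\delta)$ \cite{CDL24} & $\Phibeam(\delta)$ (this paper)\\
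\midrule
Regret, unlimited computation & $O(\sqrt T)$ & $O(\sqrt{dT\log T})$\\
Regret, limited oracle calls & $O(\sqrt T)$ with $T$ calls & $\ge\delta T/d^C$ with $2^{d/4}$ calls, $T\le 2^{c_0d^{1/5}}$\\
Queries for an $\varepsilon$-equilibrium & $O(1/\varepsilon^2)$ & $2^{\Omega(d^{1/5})}$ at $\varepsilon=\delta/d^C$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Unlimited Computation.} We first observe that there is no statistical obstacle. This is a short consequence of the finite-$\Phi$ algorithm of \cite{CDL24}.

\contribution{1}{On a standard body, beam regret $O(\sqrt{dT\log T})$ is attainable against bounded $1$-Lipschitz rewards with $2^{O(d\log T)}$ oracle calls (Theorem~\ref{thm:upper}). In fixed dimension, polynomially many calls therefore suffice.}

\paragraph{Hardness of Learning.} The exponential cost cannot be removed, even at the price of a much weaker regret bound.

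\contribution{2}{A learner that makes at most $2^{d/4}$ oracle calls can be forced to have beam regret $\delta T/d^C$ against oblivious linear rewards, for any $T\le2^{c_0d^{1/5}}$ (Theorem~\ref{thm:online}). If one-way functions exist, then for each polynomial horizon there are explicit bodies with efficient projections on which this bound holds for every polynomial-time learner (Theorem~\ref{thm:crypto}).}

To see the size of the gap, fix $\delta$ and take $d=\Theta(\log^5T)$. Regret $\widetilde O(\sqrt T)$ is then attainable, while $\poly(T)$ oracle calls allow only $T/\log^{O(1)}T$. Up to the power of the logarithm, the latter is the rate that known efficient algorithms achieve against \emph{all} deviations (Remark~\ref{rem:tree}).

\paragraph{Hardness of Equilibrium Computation.} A lower bound for online learning does not exclude a centralized algorithm. In the oracle model we exclude those too.

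\contribution{3}{Computing a $\delta/d^C$-approximate $\Phibeam(\delta)$-equilibrium takes $2^{\Omega(d^{1/5})}$ queries to the utilities and the strategy set, even in two-player games whose utilities are linear in each player's own strategy (Theorem~\ref{thm:game}). The output may be any distribution, of any support size.}

These games have $L=0$, so the hardness lies inside the first-order stationary regime.

\paragraph{Techniques.} Lower bounds for swap regret \cite{DDFG24,PR24,DFG24} use a deviation that stores the whole reward sequence. A beam is specified by a single vector and moves every point in the same direction. We therefore store the deviation in the boundary of $\X$, and use the beam's vector as its address.

\contribution{4}{For any $2^r$ smooth vector fields on the unit ball of $\R^n$, we construct a convex body of dimension about $n+r$ on which each field is simulated by a mixture of beams, up to a polynomial loss (Theorem~\ref{thm:sim}). An oracle call to the body depends on at most two of the fields.}

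Our bodies are built for the purpose, and we make no claim about the cube or the ball. The constant $C$ is large, and we have not tried to reduce it. Appendix~\ref{app:related} discusses related work and the origins of the ideas we borrow.

\section{Preliminaries}
Norms are Euclidean, $B^n$ is the closed unit ball of $\R^n$, $e_i$ is the $i$-th basis vector, and $[a]^+=\max\{a,0\}$. A \emph{body} is a compact convex set with nonempty interior.

\begin{definition}[Beam deviations \cite{CDL24}]
For a body $\X\subset\R^d$, a point $z\in\X$ and a vector $v\in\R^d$, let
\[
\lambda^*(z,v)=\max\{\lambda\in[0,1]: z+\lambda v\in\X\},\qquad \phi_v(z)=z+\lambda^*(z,v)\,v .
\]
The family of beam deviations is $\Phibeam(\delta)=\{\phi_v:\|v\|\le\delta\}$.
\end{definition}

\paragraph{Regret and Equilibrium.} In round $t$ the learner plays $z^t\in\X$ and then sees the entire reward function $u^t$. Her \emph{beam regret} is
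\[
\Reg=\sup_{\|v\|\le\delta}\ \sum_{t=1}^T\big(u^t(\phi_v(z^t))-u^t(z^t)\big).
\]
It is nonnegative, since $v=0$ is allowed. The rewards are \emph{oblivious} if they are chosen before play starts. In a game with utilities in $[0,1]$, a distribution $\mu$ over profiles is an \emph{$\varepsilon$-approximate $\Phibeam(\delta)$-equilibrium} if $\E_{z\sim\mu}[u_i(\phi_v(z_i),z_{-i})-u_i(z)]\le\varepsilon$ for every player $i$ and every $\|v\|\le\delta$.

\paragraph{Oracles.} A \emph{geometric oracle} for $\X$ answers four kinds of calls. It tests membership, returns the projection of a point, returns some maximizer of a linear function, or returns $\phi_v(z)$ (reporting an error if $z\notin\X$). Projection also provides separation. In a game, a \emph{utility query} at a profile returns all utilities and their gradients with respect to the whole profile. Computation between queries is unrestricted in our oracle lower bounds.

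We use three known results.

\begin{fact}[{\cite[Theorem 2]{CDL24}}]\label{fact:finite}
Let $\Psi$ be a finite family of maps from a set to itself. For rewards in $[0,1]$, there is a randomized learner whose $\Psi$-regret is at most $8\sqrt{T\log(100|\Psi|)}$ with probability at least $0.99$. It makes $O(\sqrt T|\Psi|)$ evaluations per round.
\end{fact}

\begin{fact}[\cite{HILL99}]\label{fact:prg}
If one-way functions exist, then for every polynomial $P$ there is a polynomial-time map from $r$ bits to $P(r)$ bits whose output on a uniform seed no probabilistic polynomial-time test distinguishes from uniform with non-negligible advantage.
\end{fact}

\begin{fact}[{\cite[Section 4.3]{GLS88}}]\label{fact:gls}
Given a membership oracle for a body and known inner and outer balls, an efficiently computable convex function can be minimized over the body to precision $2^{-b}$ in time polynomial in $b$ and the input size.
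\end{fact}

\section{Sublinear Beam Regret via Discretization}
When $z$ is on the boundary, $\phi_v(z)$ can be discontinuous in $v$. We keep the learner slightly inside $\X$, where a finite net of vectors $v$ suffices.

\begin{theorem}\label{thm:upper}
Let $\X\subset\R^d$ be a body of diameter $D$ that contains a known ball of radius $\rho$, and let $0<\delta\le D$. For $G$-Lipschitz, possibly non-concave rewards in $[0,1]$, there is a randomized learner that satisfies
\[
\Reg\le O\Big(\sqrt{dT\log(TD/\rho)}\Big)+2G\delta
\]
with probability at least $0.99$. It makes $(TD/\rho)^{O(d)}$ oracle calls and reward evaluations.
\end{theorem}

\begin{proof}
Let $o$ be the center of the ball. Put $\gamma=\delta/(DT)$, $S(z)=(1-\gamma)z+\gamma o$ and $\X'=S(\X)$. For $z\in\X'$, the ball of radius $\gamma\rho$ around $z$ lies in $\X$. Hence the gauge $N_z(v)=\inf\{s>0:z+v/s\in\X\}$ is $1/(\gamma\rho)$-Lipschitz. Since $\phi_v(z)=z+v/\max\{1,N_z(v)\}$, the map $v\mapsto\phi_v(z)$ is $(1+DT/\rho)$-Lipschitz on $\delta B^d$.

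Let $\mathcal V$ be a net of $\delta B^d$ of radius $\delta/(T(1+DT/\rho))$ and size $(TD/\rho)^{O(d)}$. The maps in $\Psi=\{S\circ\phi_v:v\in\mathcal V\}$ send $\X'$ to itself. Because $S$ moves points by at most $\delta/T$, every beam deviation is within $2\delta/T$ of some member of $\Psi$, uniformly on $\X'$. Apply Fact~\ref{fact:finite} to $\Psi$ on $\X'$.
\end{proof}

\begin{remark}\label{rem:tree}
TreeSwap \cite{DDFG24} turns a learner with average external regret $\varepsilon$ after $M$ rounds into one whose mixed plays have average swap regret $\varepsilon+1/k$ after $M^k$ rounds. Suppose that $\X$ is standard and the rewards are linear and $1$-Lipschitz. Run TreeSwap on $\X'$ with GD, $M=k^2$, and the largest $k$ such that $M^k\le\sqrt T$, restarting every $M^k$ rounds. By Azuma's inequality and a union bound over $\Psi$, the sampled plays have beam regret $O(T\log\log T/\log T+\sqrt{dT\log T})$ with probability $0.99$. This uses only $\poly(T)$ projections.
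\end{remark}

\section{Simulating Smooth Deviations with Beams}
We call $w:B^n\to B^n$ a \emph{$\Gamma$-smooth field} if each coordinate $w_i$ has a gradient that is bounded by $\Gamma$ and is $\Gamma$-Lipschitz. We write
\[
w^\perp(x)=w(x)-\ip{w(x)}{x}\,x .
\]
On the unit sphere $w^\perp$ is tangent, so it describes an infinitesimal deviation of the ball. Our bodies are subsets of the product of a ball and a truncated cone,
\[
\Y=\{(x,p,h)\in\R^n\times\R^m\times\R:\ \|x\|\le1,\ \|p\|\le h\le1\}.
\]

\begin{theorem}[Simulation]\label{thm:sim}
Let $n\ge2$, $r\ge1$, $\Gamma\ge1$ and $\xi,\delta\in(0,1]$. There is an integer $J\le\poly(n,1/\xi)$ such that for every $m\ge r+\log_2J$ there are $\beta\in(0,1]$ and $c\ge1/\poly(n,m,\Gamma,1/\xi)$ with the following property. For every family $(w_\omega)_{\omega\in\{0,1\}^r}$ of $\Gamma$-smooth fields there is a standard body $\X\subseteq\Y$ such that:
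\begin{enumerate}
\item For each $\omega$ there is a distribution $\nu_\omega$ on vectors of length at most $\delta$ such that, for all $z=(x,p,h)\in\X$ and all $g\in B^n$,
\begin{equation}\label{eq:sim}
\E_{V\sim\nu_\omega}\ip{(g,0,-\beta)}{\phi_V(z)-z}\ \ge\ c\delta\big(\ip{g}{w_\omega^\perp(x)}-\xi\big).
\end{equation}
\item $\X$ has a geometric oracle whose answer to each call depends on at most two of the fields. The indices of these fields are determined by the call alone. A membership test evaluates at most one field, at one point.
\end{enumerate}
\end{theorem}

\paragraph{High-level ideas.} There are three difficulties. First, a beam has a fixed direction, and its length $\lambda^*(z,v)$ is necessarily concave in $z$. We therefore write $w^\perp$ as a sum of fixed directions with concave coefficients, which we call \emph{gates}. Second, one body must hold exponentially many gates. We assign to each gate its own cap of the cone, and cut that cap at a depth that depends on the gate's value. A beam that starts near the apex and aims at the cap then travels a distance proportional to that value. Third, the learner chooses $z$ and need not be near the apex. The small penalty $-\beta h$ deals with this: whenever $h$ is large enough to distort the gates, other beams profit by lowering $h$.

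\subsection{Decomposing a Field into Concave Gates}
\begin{lemma}\label{lem:gates}
Let $n\ge2$, $\Gamma\ge1$ and $\xi\in(0,1]$. There are vectors $v_1,\dots,v_J\in B^n$ with $2\le J\le\poly(n,1/\xi)$, and a number $c_1\in(0,1]$ with $1/c_1\le\poly(n,\Gamma,1/\xi)$, for which the following holds. For every $\Gamma$-smooth field $w$ there are concave $1$-Lipschitz functions $F_j:B^n\to[0,1]$ such that, for all $x\in B^n$,
\[
x+F_j(x)v_j\in B^n\ \text{ for all } j,\qquad \Big\|\sum_{j=1}^JF_j(x)v_j-c_1w^\perp(x)\Big\|\le \frac{c_1\xi}{2}.
\]
Each $F_j(x)$ is given by an explicit formula in $x$ and $w(x)$.
\end{lemma}

\begin{proof}
For $i\ne l$ let $R_{il}(x)=x_le_i-x_ie_l$. Since $R_{li}=-R_{il}$, summing over ordered pairs gives $\sum_{i\ne l}(1+w_ix_l)R_{il}(x)=\|x\|^2w-\ip wx x$. Therefore
\begin{equation}\label{eq:rot}
w^\perp(x)=(1-\|x\|^2)\,w(x)+\sum_{i\ne l}\big(1+w_i(x)x_l\big)R_{il}(x).
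\end{equation}

\paragraph{Step 1: fixed directions.} Put $\gamma=\xi/(12n^2)$ and $\eta=\gamma^2/4$. Let $\chi(s)=1-3s^2+2|s|^3$ for $|s|\le1$, and $\chi(s)=0$ otherwise. This function is nonnegative, $|\chi'|\le3/2$, $\chi'$ is $6$-Lipschitz, and $\sum_{k\in\mathbb Z}\chi(s-k)=1$. We list pairs $(v_j,f_j)$ of three types.
\begin{enumerate}
\item[(a)] For each ordered pair $i\ne l$, and each $y=y_ie_i+y_le_l$ with $y_i,y_l\in\eta\mathbb Z$ and $\gamma\le\|y\|\le2$, take
\[
v=\tfrac14\big(R_{il}(y)-\gamma y\big),\qquad f(x)=4\big(1+w_i(x)x_l\big)\,\chi\Big(\frac{x_i-y_i}{\eta}\Big)\chi\Big(\frac{x_l-y_l}{\eta}\Big).
\]
\item[(b)] For each $i$ and each sign, take $v=\pm e_i$ and $f(x)=(1-\|x\|^2)(1\pm w_i(x))/2$.
\item[(c)] For each pair $(v,f)$ of type (a) or (b), take the pair $(-v,0)$.
\end{enumerate}
There are $J=O(n^2/\eta^2)$ pairs. We have $0\le f_j\le8$ and $\sum_jv_j=0$. In type (a), $\|v\|\le\sqrt2\|y\|/4\le1$.

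The pairs of type (b) contribute exactly $(1-\|x\|^2)w(x)$ to $\sum_jf_j(x)v_j$. For type (a), fix $(i,l)$. The products $\chi\cdot\chi$, taken over the whole grid, are weights that sum to one. A grid point $y$ of positive weight is within $\sqrt2\eta$ of $x_ie_i+x_le_l$, so $\|y\|\le2$. If $y$ is on our list, then $\|R_{il}(y)-\gamma y-R_{il}(x)\|\le\sqrt2\eta+2\gamma\le3\gamma$. If it is not, then $\|y\|<\gamma$ and $\|R_{il}(x)\|\le3\gamma$. So the pairs belonging to $(i,l)$ contribute the $(i,l)$ term of \eqref{eq:rot} up to an error $6\gamma$, and
\begin{equation}\label{eq:approx}
\Big\|\sum_jf_j(x)v_j-w^\perp(x)\Big\|\le6n^2\gamma=\xi/2 .
\end{equation}

Directions of type (a) point inward wherever they are used. Indeed, if $f(x)>0$, then
\[
4\ip xv\le-\gamma\|y\|^2+\sqrt2\eta\cdot\sqrt2\|y\|\le-\gamma\|y\|^2/2\le-2\gamma\|v\|^2,
\]
where the second inequality uses $\|y\|\ge\gamma$. Expanding $\|x+tv\|^2$ gives
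\begin{equation}\label{eq:inward}
\|x+tv\|\le\|x\|\qquad\text{for }0\le t\le\gamma .
\end{equation}

\paragraph{Step 2: concavity.} By the product rule, each $\nabla f_j$ is bounded by $M=200\Gamma/\eta^2$ and is $M$-Lipschitz. Define
\[
c_1=\frac1{6M},\qquad F_j(x)=c_1\big(f_j(x)+M(1-\|x\|^2)\big).
\]
Each $F_j$ is concave and $1$-Lipschitz, with values in $[0,1]$. Since $\sum_jv_j=0$, the added terms cancel in $\sum_jF_jv_j$, and \eqref{eq:approx} gives the required approximation.

For type (a) we have $c_1f_j\le\gamma$, so \eqref{eq:inward} gives $\|x+F_j(x)v_j\|\le\|x\|+(1-\|x\|^2)/6\le1$. For the other types, $F_j(x)\le(1-\|x\|^2)/3\le1-\|x\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}
Take $J$, $c_1$ and $v_1,\dots,v_J$ from Lemma~\ref{lem:gates}. A \emph{key} is a vector $\kappa\in\{\pm1\}^m$. Assign distinct keys $\kappa(\omega,j)$ to the pairs in $\{0,1\}^r\times[J]$, using their binary encodings. For $\kappa=\kappa(\omega,j)$ let $F_\kappa$ be the $j$-th gate of $w_\omega$, and for unassigned keys let $F_\kappa=0$. Set
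\[
\beta=\frac{c_1\xi}{4J},\qquad\sigma=\delta\beta,\qquad\alpha=\sqrt{1-\frac1m},\qquad \ell_\kappa(p,h)=\frac{\ip\kappa p}{\sqrt m}-\alpha h .
\]
Since $m\ge2$, we have $\alpha\ge1/\sqrt2$ and $\frac1{2m}\le1-\alpha\le\frac1m$. Define
\begin{equation}\label{eq:body}
\X=\big\{(x,p,h)\in\Y:\ \ell_\kappa(p,h)\le(1-\alpha)\,\sigma F_\kappa(x)\ \text{ for every key }\kappa\big\}.
\end{equation}
We call the constraint indexed by $\kappa$ \emph{cut $\kappa$}. The gates are concave and continuous, so $\X$ is convex and compact. Its diameter is at most $\sqrt8$. It contains every point of $\Y$ with $\|p\|\le\alpha h$, and hence the ball of radius $1/4$ around $(0,0,3/4)$. Thus $\X$ is standard.

By Cauchy--Schwarz on $m-1$ coordinates, every point of $\Y$ satisfies
\begin{equation}\label{eq:sign}
\kappa_ip_i\le0\text{ for some }i\quad\Longrightarrow\quad\ell_\kappa(p,h)\le0 .
\end{equation}
So the only cut that $z\in\Y$ can violate is $\mathrm{key}(z):=\mathrm{sign}(p)$, where $\mathrm{sign}(0)=1$.

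Fix $z=(x,p,h)\in\X$ and write $\bar h=\min\{h,\sigma\}$.

\paragraph{I: A keyed beam reads its gate.} For $\kappa=\kappa(\omega,j)$ let $U=(v_j,\kappa/\sqrt m,1)$. The \emph{keyed beam} has vector $\sigma U$, whose length is at most $\sqrt3\sigma\le\delta$. It moves $z$ to $z+\tau U$, where $\tau$ is the largest number in $[0,\sigma]$ with $z+\tau U\in\X$. We claim that
\begin{equation}\label{eq:read}
|\tau-\sigma F_\kappa(x)|\le\sigma^2+4m\bar h .
\end{equation}
Both $\tau$ and $\sigma F_\kappa(x)$ lie in $[0,\sigma]$, so it suffices to prove this with $h$ in place of $\bar h$.

For the upper bound on $\tau$, we use cut $\kappa$ at $z+\tau U$ together with $\ell_\kappa(p,h)\ge-2h$:
\[
-2h+(1-\alpha)\tau\le(1-\alpha)\sigma F_\kappa(x+\tau v_j)\le(1-\alpha)\sigma\big(F_\kappa(x)+\sigma\big).
\]
Hence $\tau\le\sigma F_\kappa(x)+\sigma^2+4mh$.

For the lower bound, let $\tau_0=\sigma F_\kappa(x)-\sigma^2-h$. We may assume $\tau_0>0$, and we check that $z+\tau_0U\in\X$.
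\begin{itemize}
\item The point lies in $\Y$. Indeed, $x+\tau_0v_j\in B^n$ because $\tau_0\le F_\kappa(x)$, and $\|p+\tau_0\kappa/\sqrt m\|\le h+\tau_0\le\sigma\le1$.
\item It satisfies cut $\kappa$. The left side is at most $(1-\alpha)(h+\tau_0)=(1-\alpha)\sigma(F_\kappa(x)-\sigma)$, and $F_\kappa(x)-\sigma\le F_\kappa(x+\tau_0v_j)$.
\item It satisfies every cut $\kappa'\ne\kappa$. Compared with $z$, the left side changes by at most $\tau_0(1-2/m-\alpha)\le-\tau_0/m$. The right side falls by at most $(1-\alpha)\sigma\tau_0\le\tau_0/m$.
\end{itemize}
Thus $\tau\ge\tau_0$, which proves \eqref{eq:read}.

\paragraph{II: Some reset beam lowers $h$.} The $2m+1$ \emph{reset beams} have vectors $\sigma(0,0,-1)$ and $\sigma(0,\pm e_i,-1/(2\sqrt m))$, each of length at most $\delta$. None of them changes $x$ or raises $h$. We claim that one of them lowers $h$ by at least $\bar h/(4m)$.

Suppose that $\|p\|\le h/2$. After $h$ is lowered by $\min\{\sigma,h/4\}$, we still have $\|p\|\le\alpha h$. The new point is in $\X$, so the first reset beam suffices.

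Suppose instead that $\|p\|>h/2$. Choose $i$ with $|p_i|\ge\|p\|/\sqrt m$, and let $t=\min\{\sigma,|p_i|\}\ge\bar h/(2\sqrt m)$. Put $p'=p-t\,\mathrm{sign}(p_i)e_i$ and $h'=h-t/(2\sqrt m)$. Then
\[
\|p'\|^2\le\|p\|^2-t|p_i|\le\Big(\|p\|-\frac t{2\sqrt m}\Big)^2,
\]
so $\|p'\|\le h'$. If $\kappa_i=\mathrm{sign}(p_i)$, the move decreases $\ell_\kappa$. Otherwise $\kappa_ip_i'\le0$, and \eqref{eq:sign} applies. Hence $(x,p',h')\in\X$, and $h-h'\ge\bar h/(4m)$.

\paragraph{III: Combining the beams.} Measure gains with the reward vector $(g,0,-\beta)$. The keyed beam of $\kappa(\omega,j)$ gains $\tau(\ip g{v_j}-\beta)$. By \eqref{eq:read} and Lemma~\ref{lem:gates}, the $J$ keyed beams of $\omega$ together gain at least
\[
\sigma c_1\big(\ip g{w_\omega^\perp(x)}-\xi/2\big)-J\sigma(\sigma+\beta)-4mJ\bar h\ \ge\ \sigma c_1\big(\ip g{w_\omega^\perp(x)}-\xi\big)-4mJ\bar h .
\]
By Part II, the reset beams together gain at least $\beta\bar h/(4m)$. Give weight $1$ to each keyed beam of $\omega$, and weight $16m^2J/\beta$ to each reset beam. The terms in $\bar h$ cancel. Dividing by the total weight $Z=J+16m^2(2m+1)J/\beta$ gives $\nu_\omega$ and proves \eqref{eq:sim} with $c=\beta c_1/Z$.

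\paragraph{IV: The oracle.} A membership test checks that $z\in\Y$ and then checks cut $\mathrm{key}(z)$. For the other calls we use the following observation. Let $z_0\in\Y$ and $\kappa=\mathrm{key}(z_0)$, and let $\Y_\kappa\supseteq\X$ be the set of points of $\Y$ that satisfy cut $\kappa$.
\begin{quote}
For any $z_1\in\Y_\kappa$, the point $z_2$ of $[z_0,z_1]\cap\Y_\kappa$ nearest to $z_0$ lies in $\X$.
\end{quote}
This is clear if $z_2=z_0$. Otherwise the points of $[z_0,z_2)$ violate cut $\kappa$, so they satisfy all other cuts. By continuity, so does $z_2$.

Projection and linear optimization both minimize a continuous convex function $f$. Let $z_0$ minimize $f$ over $\Y$ and let $z_1$ minimize $f$ over $\Y_\kappa$, breaking ties lexicographically. Then $f(z_2)\le f(z_1)\le\min_\X f$, so $z_2$ is a correct answer. For a beam call, first test that $z\in\X$. Let $z_0$ be the endpoint of the beam in $\Y$, and let $z_1=z$. Then $z_2$ is the endpoint of the beam in $\X$. In every case the answer involves only the cuts $\mathrm{key}(z)$ and $\mathrm{key}(z_0)$, and these keys do not depend on the fields. \qed

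\section{Hardness of Beam Regret and Beam Equilibria}
There are absolute constants $c_0,C,d_0>0$ for which the following three theorems hold.

\begin{theorem}[Oracle Lower Bound for Beam Regret]\label{thm:online}
Let $d\ge d_0$, $\delta\in(0,1]$ and $T\le2^{c_0d^{1/5}}$. There is a joint distribution over standard bodies in $\R^d$, geometric oracles for them, and oblivious sequences of $1$-Lipschitz linear rewards, with the following property. Every randomized learner that makes at most $2^{d/4}$ oracle calls has $\Reg\ge\delta T/d^C$ with probability at least $0.9$.
\end{theorem}

\begin{theorem}[Hardness on Explicit Bodies]\label{thm:crypto}
Assume that one-way functions exist. Fix an integer $a\ge1$ and a rational $\delta\in(0,1]$, and let $T=d^a$. There are standard bodies $\X_d\subset\R^d$, and polynomial-time samplable oblivious sequences of $1$-Lipschitz linear rewards, such that:
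\begin{enumerate}
\item Membership in $\X_d$ is decidable in polynomial time, and projections can be computed to precision $2^{-b}$ in time polynomial in $b$ and the input size.
\item Every probabilistic polynomial-time learner, including one designed for these bodies, has $\Reg\ge\delta T/d^C$ with probability at least $0.9$ for all large $d$.
\end{enumerate}
\end{theorem}

Since $C$ does not depend on $a$, Theorem~\ref{thm:crypto} rules out a polynomial-time learner with expected beam regret $\poly(d)\,T^{1-\Omega(1)}$ on all such bodies, under the same assumption.

\begin{theorem}[Oracle Lower Bound for Beam Equilibria]\label{thm:game}
Let $d\ge d_0$ and $\delta\in(0,1]$. There is a distribution over two-player games on a common standard body in $\R^d$, given with a geometric oracle, such that:
\begin{enumerate}
\item Each utility takes values in $[0,1]$ and is affine and $1$-Lipschitz in the player's own strategy. Its gradient with respect to the whole profile is $\poly(d)$-Lipschitz.
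\item A randomized algorithm that makes at most $2^{c_0d^{1/5}}$ utility queries and at most $2^{d/4}$ geometric oracle calls outputs a $\delta/d^C$-approximate $\Phibeam(\delta)$-equilibrium with probability at most $0.1$.
\end{enumerate}
\end{theorem}

In these games one utility query reveals each player's whole reward function for the round. Hence $\widetilde O(d/\varepsilon^2)$ utility queries give an $\varepsilon$-approximate beam equilibrium if geometric calls are free, by running the learner of Theorem~\ref{thm:upper} for both players.

\paragraph{High-level ideas.} We attach a random vector, called a \emph{tag}, to each dyadic interval of rounds. A round's reward is the average of the tags of the intervals containing it. For each time $s$ there is then one direction that is rewarded in every round after $s$. A strategy chosen by time $s$ is almost orthogonal to this direction, so it can move that way at almost no cost. We build a smooth field that finds a suitable $s$ by inspecting the strategy. Theorem~\ref{thm:sim} then hides this field among exponentially many others.

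\subsection{A Smooth Field That Gains in Every Round}
Let $K\ge2$, $N=2^{K-1}$ and $\theta=1/(40K^2)$. The \emph{dyadic intervals} of $[N]$ are the $2N-1$ nodes of the complete binary tree with leaves $1,\dots,N$. A \emph{table} $Q$ assigns a tag $q_I\in\{\pm1/\sqrt n\}^n$ to each dyadic interval $I$. It is \emph{incoherent} if $|\ip{q_I}{q_{I'}}|\le\theta$ whenever $I\ne I'$.

For $0\le s<N$, let $P_s$ be the set of maximal dyadic intervals contained in $\{s+1,\dots,N\}$. They partition this set and have distinct lengths, so $|P_s|\le K$. Define the vectors
\[
g_t=\frac1K\sum_{I\ni t}q_I\quad(1\le t\le N),\qquad b_s=\frac1K\sum_{I\in P_s}q_I\quad(0\le s<N),
\]
all of which lie in $B^n$. The two sums share exactly one interval if $t>s$, and none otherwise. So an incoherent table satisfies
\begin{equation}\label{eq:threshold}
\ip{g_t}{b_s}\ge K^{-2}\,\mathbf 1[t>s]-\theta .
\end{equation}
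Next define
\[
\psi_s(x)=\sum_{I\in P_s}\Big(\Big[\frac{|\ip x{q_I}|}\theta-1\Big]^+\Big)^2,\qquad \zeta_s(x)=\big(1+\psi_s(x)\big)^{-8K},\qquad \pi_s(x)=\zeta_s(x)\prod_{s'<s}\big(1-\zeta_{s'}(x)\big).
\]
If independent coins $0,\dots,N-1$ land heads with probabilities $\zeta_s(x)$, then $\pi_s(x)$ is the probability that the first head is coin $s$. In particular $\sum_s\pi_s(x)\le1$. We use two fields,
\[
w_Q(x)=\sum_{s=0}^{N-1}\pi_s(x)\,b_s,\qquad \bar g_Q(x)=\sum_{s=0}^{N-1}\pi_s(x)\,g_{s+1}.
\]
The first is the deviation, and the second will define the game.

We say that $x$ is \emph{blind after $s$} if $|\ip x{q_I}|<\theta$ for every $I$ with $\min I>s$. In that case $\zeta_s(x)=1$, so $\sum_{s'\le s}\pi_{s'}(x)=1$.

\begin{lemma}\label{lem:field}
For every table $Q$, the fields $w_Q$ and $\bar g_Q$ are $\Gamma$-smooth with $\Gamma=O(K^{12})$. If $Q$ is incoherent, then for all $x\in B^n$ and $t\in[N]$,
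\[
\ip{g_t}{w_Q^\perp(x)}\ \ge\ K^{-2}\sum_{s<t}\pi_s(x)-4\theta .
\]
\end{lemma}

\begin{proof}
\emph{Smoothness.} On $B^n$, the gradient $\nabla\psi_s$ is bounded by $H=2K/\theta^2$ and is $H$-Lipschitz. With $A=9KH$, the chain rule gives $\|\nabla\zeta_s\|\le A\zeta_s$ and $\|\nabla^2\zeta_s\|\le A^2\zeta_s$. The second derivatives exist away from finitely many hyperplanes. This suffices, because all gradients here are continuous and piecewise smooth.

A coordinate of either field has the form $W(\zeta)=\sum_sa_s\pi_s$ with $|a_s|\le1$, and is multilinear in $\zeta$. We have
\[
\partial_sW=(a_s-W_{>s})\prod_{s'<s}(1-\zeta_{s'}),
\]
where $W_{>s}\in[-1,1]$ is the same expression formed from the coins after $s$. Hence $\sum_s\zeta_s|\partial_sW|\le2\sum_s\pi_s\le2$. For $s'<s$, the quantity $\zeta_{s'}\zeta_s|\partial_{s'}\partial_sW|$ is at most twice the probability that the first two heads are $s'$ and $s$. So these quantities also sum to at most $2$. By the chain rule, the coordinate has gradient at most $2A$ and Hessian at most $2A^2+4A^2$ in norm. We take $\Gamma=6A^2=O(K^{12})$.

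\emph{Gain.} If $|\ip x{q_I}|\le2\theta$ for all $I\in P_s$, then $|\ip{b_s}x|\le2\theta$. Otherwise $\psi_s(x)\ge1$ and $\pi_s(x)\le2^{-8K}$. Thus
\[
|\ip{w_Q(x)}x|\le2\theta+N2^{-8K}\le3\theta .
\]
It follows that $\|w_Q^\perp(x)-w_Q(x)\|\le3\theta$, and \eqref{eq:threshold} completes the proof.
\end{proof}

\paragraph{Parameters.} Given a large $d$, let $n$ be the largest perfect square not exceeding $d/2$. Let $m=d-n-1$, $r=\lfloor d/3\rfloor$ and $\xi=\theta$. We will always choose $K$ with
\[
2\le K\le K_{\max}:=\big\lfloor(n/32000)^{1/5}\big\rfloor .
\]
Then $J\le\poly(d)$, so $m\ge r+\log_2J$ for large $d$, and Theorem~\ref{thm:sim} applies to the fields of any $2^r$ tables. Its constant $c$ is at least $1/\poly(d)$, for a polynomial that does not depend on $K$ or $\delta$. We fix $C$ so that $c/(32K^2)>d^{-C}$. We fix $c_0$ so that $2^{c_0d^{1/5}}\le N-1$ when $K=K_{\max}$.

If a tag $q$ is uniform and independent of $x\in B^n$, Hoeffding's inequality and $n\theta^2\ge20K$ give
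\begin{equation}\label{eq:hoeff}
\Pr\big[|\ip xq|\ge\theta\big]\le2e^{-n\theta^2/2}\le2e^{-10K}\le10^{-6}N^{-2}.
\end{equation}
In particular, a uniform table is incoherent except with probability $2\cdot10^{-6}$.

\subsection{Proofs of Theorems~\ref{thm:online} and~\ref{thm:crypto}}
Let $T\le N$. The rewards \emph{of a table $Q$} are $u^t(z)=\frac12\ip{(g_t,0,-\beta)}z$, which are linear and $1$-Lipschitz. Call a run with plays $z^t=(x^t,p^t,h^t)$ \emph{good} if $Q$ is incoherent and each $x^t$ is blind after $t-1$.

\begin{lemma}\label{lem:good}
Let $\X$ be the body that Theorem~\ref{thm:sim} builds from the fields of tables $(Q_\omega)_\omega$, and let a learner on $\X$ face the rewards of a table $Q$.
\begin{enumerate}
\item If $Q$ is uniform and independent of $(Q_\omega)_\omega$, the run is good with probability at least $0.99$.
\item If $Q=Q_\omega$ for some $\omega$ and the run is good, then $\Reg\ge\delta T/d^C$.
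\end{enumerate}
\end{lemma}

\begin{proof}
The first $t-1$ rewards involve only tags with $\min I\le t-1$. In the first case, $x^t$ is therefore independent of all other tags of $Q$. Apply \eqref{eq:hoeff} to the at most $2N^2$ relevant pairs $(t,I)$, and add the probability that $Q$ is not incoherent.

In the second case, \eqref{eq:sim} and Lemma~\ref{lem:field} show that a beam drawn from $\nu_\omega$ gains in expectation at least
\[
\tfrac12c\delta\big(K^{-2}-5\theta\big)=\frac{7c\delta}{16K^2}\ge\frac{\delta}{d^C}
\]
in every round. The distribution $\nu_\omega$ is the same in all rounds, so some beam in its support gains at least $\delta T/d^C$ in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Take $K=K_{\max}$. Draw tables $(Q_\omega)_\omega$, a further table $Q$, and an index $\omega^*\in\{0,1\}^r$, all uniformly and independently. In the \emph{ideal} run, the body is built from $(Q_\omega)_\omega$ and the rewards are those of $Q$. The \emph{real} run, which defines our hard distribution, is the same except that $Q_{\omega^*}$ is replaced by $Q$ in the body. The learner uses the same random bits in both runs.

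The ideal run is independent of $\omega^*$. By Theorem~\ref{thm:sim}(2), its oracle calls involve the index $\omega^*$ with probability at most $2\cdot2^{d/4}\cdot2^{-r}$, which is below $0.01$ for large $d$. If they do not, the two runs have the same calls, answers and plays. By Lemma~\ref{lem:good}(1), the real run is thus good with probability at least $0.98$. Now apply Lemma~\ref{lem:good}(2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crypto}]
Take $K=\lceil a\log_2d\rceil+1$, which is at most $K_{\max}$ for large $d$. (For the finitely many other $d$, use any standard ball.) Then $T\le N\le2d^a$, so a table has $\poly(d)$ bits. Let $Q_\omega$ be the output of the generator of Fact~\ref{fact:prg} on the seed $\omega\in\{0,1\}^r$, truncated to this length. Let $\X_d$ be the body built from all these tables. Note that $\X_d$ is a fixed body with no secret parameter. The adversary draws $\omega^*$ uniformly and uses the rewards of $Q_{\omega^*}$.

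To test membership of a rational point $z\in\Y$, read $(\omega,j)$ from $\mathrm{key}(z)$ if that key is assigned, compute $Q_\omega$, and evaluate the gate. Its value is a rational number of polynomial size. Checking the cut in \eqref{eq:body} involves only two further square roots, so it can be done exactly in polynomial time. Projections follow from Fact~\ref{fact:gls}.

Given a polynomial-time learner, consider the test that reads its input as a table, runs the learner on that table's rewards, and accepts if the run is good. It runs in polynomial time. By Lemma~\ref{lem:good}(1), it accepts a uniform table with probability at least $0.99$. So for all large $d$ it accepts $Q_{\omega^*}$ with probability at least $0.9$, and Lemma~\ref{lem:good}(2) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:game}}
Take $K=K_{\max}$, and draw $Q$, $\omega^*$ and the body $\X$ as in the real run above. For strategies $z=(x,p,h)$ and $z'=(x',p',h')$, define
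\[
u_1(z,z')=\tfrac12+\tfrac14\big(\ip{\bar g_Q(x')}x-\beta h\big),\qquad u_2(z,z')=u_1(z',z).
\]
Informally, each player receives the reward of the round that follows the time shown by her opponent's strategy. Property 1 follows from Lemma~\ref{lem:field}.

\paragraph{I: The player who is behind can gain.} Suppose that $Q$ is incoherent. By \eqref{eq:sim} with $g=\bar g_Q(x')$, and by Lemma~\ref{lem:field}, a beam drawn from $\nu_{\omega^*}$ gives player 1 an expected gain of at least
\[
\frac{c\delta}4\Big(K^{-2}\sum_{s\le s'}\pi_s(x)\pi_{s'}(x')-5\theta\Big).
\]
The same bound holds for player 2, with the sum taken over $s\ge s'$. So at every profile the two gains add up to at least
\[
\frac{c\delta}{4K^2}\Big(\sum_s\pi_s(x)\cdot\sum_{s'}\pi_{s'}(x')-\frac14\Big).
\]
Call a profile \emph{unfinished} if both $x$ and $x'$ are blind after $N-1$. The product of the two sums equals $1$ at an unfinished profile, and it is always nonnegative. Hence, if $\mu$ puts mass at least $1/2$ on unfinished profiles, some player has a beam that gains at least $c\delta/(32K^2)>\delta/d^C$ under $\mu$.

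\paragraph{II: The algorithm cannot finish.} The algorithm makes at most $N-1$ utility queries. We may assume that, whatever answers it receives, it keeps to its budgets and queries and outputs only profiles in $\Y\times\Y$. Let $Q^{(k)}$ be $Q$ with every tag with $\min I>k$ replaced by zero. In the ideal run, the body is built from the tables $(Q_\omega)_\omega$ that are independent of $Q$, and the $k$-th utility query is answered by the formulas for $u_1,u_2$ with $Q^{(k)}$ in place of $Q$.

Suppose that the components $x,x'$ of the $k$-th query are both blind after $k-1$. Then in a neighborhood of each of them, the tags with $\min I\ge k$ contribute nothing to any $\psi_s$, and $\pi_s=0$ for $s\ge k$. Moreover, $g_1,\dots,g_k$ involve only tags with $\min I\le k$. So $\bar g_Q=\bar g_{Q^{(k)}}$ on these neighborhoods, and the real and ideal answers agree, including their gradients.

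In the ideal run, the $k$-th query is independent of the tags with $\min I\ge k$. By \eqref{eq:hoeff}, the blindness condition holds for all queries except with probability $4\cdot10^{-6}$. As before, the geometric calls involve $\omega^*$ with probability at most $0.01$. Outside these two events, the real and ideal runs output the same distribution $\mu$.

Finally, the ideal output $\mu$ is independent of $q_{\{N\}}$, the only tag with $\min I>N-1$. By \eqref{eq:hoeff}, the expected mass it puts outside the unfinished profiles is at most $2\cdot10^{-6}$. By Markov's inequality, this mass exceeds $1/2$ with probability at most $4\cdot10^{-6}$. Altogether, with probability more than $0.9$, the table $Q$ is incoherent and the real output puts mass at least $1/2$ on unfinished profiles. By Part I, that output is not a $\delta/d^C$-approximate $\Phibeam(\delta)$-equilibrium. \qed

\section{Discussion and Future Directions}
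Beam deviations are local, have $d$ parameters, and are easy to evaluate. Our results show that these properties do not make a family tractable, even for linear utilities. The distance that a beam travels can encode a rich function of the strategy, and an efficient learner cannot tell which of exponentially many such functions matters. Three questions remain.

\paragraph{Simple strategy sets.} Can beam regret $\poly(d)\sqrt T$ be achieved efficiently on the cube, the ball, or polytopes with polynomially many facets? Our construction uses both curvature and exponentially many cuts.

\paragraph{Explicit games.} Theorem~\ref{thm:game} is an oracle bound. The proof of Theorem~\ref{thm:crypto} does not extend to it directly, because a description of the utilities would reveal the table. Is computing a beam equilibrium of an explicitly given game hard under a standard assumption?

\paragraph{The exact rate.} For constant $\delta$ and $d=\Theta(\log^5T)$, the best average regret with $\poly(T)$ oracle calls lies between $1/\log^{O(1)}T$ and $O(\log\log T/\log T)$. We do not know the correct exponent.

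\small
\begin{thebibliography}{DDFG24}
\bibitem[ADF+26]{ADF26} I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. On the complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665, 2026.
\bibitem[Ahu24]{Ahu24} M. \c{S}. Ahunbay. First-order (coarse) correlated equilibria in non-concave games. arXiv preprint, 2024.
\bibitem[Blu94]{Blu94} A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. \emph{SIAM J. Comput.}, 1994.
\bibitem[CDHS20]{CDHS20} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem[CDL+24]{CDL24} Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, W. Zheng. On tractable $\Phi$-equilibria in non-concave games. arXiv:2403.08171; preliminary version in NeurIPS 2024.
\bibitem[CDL+25]{CDL25} Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, W. Zheng. Proximal regret and proximal correlated equilibria: a new tractable solution concept for online learning and games. arXiv:2511.01852, 2025.
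\bibitem[CSS11]{CSS11} T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. \emph{ACM TISSEC}, 2011.
\bibitem[DDFG24]{DDFG24} Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0: an efficient reduction for large action spaces. STOC 2024.
\bibitem[DFF+25]{DFF25} C. Daskalakis, G. Farina, M. Fishelson, C. Pipis, J. Schneider. Efficient learning and computation of linear correlated equilibrium in general convex games. STOC 2025.
\bibitem[DFG+24]{DFG24} C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. A lower bound on swap regret in extensive-form games. arXiv:2406.13116, 2024.
\bibitem[DNPR10]{DNPR10} C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
\bibitem[FP26]{FP26} G. Farina, J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592, 2026.
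\bibitem[GJ03]{GJ03} A. Greenwald, A. Jafari. A general class of no-regret learning algorithms and game-theoretic equilibria. COLT 2003.
\bibitem[GLS88]{GLS88} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[HILL99]{HILL99} J. H{\aa}stad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 1999.
\bibitem[HK07]{HK07} E. Hazan, S. Kale. Computational equivalence of fixed points and no regret algorithms, and convergence to equilibria. NIPS 2007.
\bibitem[HK16]{HK16} E. Hazan, T. Koren. The computational power of optimization in online learning. STOC 2016.
\bibitem[PR24]{PR24} B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. STOC 2024.
\bibitem[SFJ26]{SFJ26} A. Soleymani, G. Farina, P. Jaillet. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466, 2026.
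\bibitem[ZAT+25]{ZAT25} B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, T. Sandholm. Learning and computation of $\Phi$-equilibria at the frontier of tractability. EC 2025.
\end{thebibliography}
\normalsize

\appendix
\section{Related Work}\label{app:related}
\paragraph{Tractable Deviations.} The only earlier result on beam deviations that we know of is the counterexample for GD in \cite{CDL24}. Later work enlarges the class of deviations that gradient methods control, to proximal maps and to displacement fields with gradient structure \cite{Ahu24,CDL25,SFJ26}. Other algorithms handle linear deviations \cite{DFF25}, deviations spanned by polynomially many features \cite{ZAT25}, and balls in reproducing kernel Hilbert spaces \cite{FP26}. Beam deviations depend nonlinearly on their $d$ parameters. Theorem~\ref{thm:online} shows that no method using polynomially many geometric oracle calls gives them regret $\poly(d)\,T^{1-\Omega(1)}$ on general bodies.

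\paragraph{Swap Regret and Correlated Equilibrium.} Dagan et al.\ \cite{DDFG24} and Peng and Rubinstein \cite{PR24} prove that average swap regret over large action sets can decay only polylogarithmically. Daskalakis et al.\ \cite{DFG24} extend this to linear rewards in polylogarithmic dimension. These bounds are information-theoretic, and by Theorem~\ref{thm:upper} no bound of that kind holds for beams. Anagnostides et al.\ \cite{ADF26} prove PPAD-hardness and a $2^{\Omega(d/\log d)}$ query lower bound for correlated equilibria of concave games with a prescribed polynomial support bound. Their query bound is larger than that of Theorem~\ref{thm:game}, but it concerns stability against all deviations. Ours concerns only beams and does not restrict the support.

\paragraph{Computational Barriers in Online Learning.} Hazan and Kale \cite{HK07} relate deterministic $\Phi$-regret minimization to computing fixed points. Randomized learners avoid that barrier, as Fact~\ref{fact:finite} shows, whereas our bounds apply to them. Blum \cite{Blu94} bases hardness of mistake-bound learning on one-way functions, and Hazan and Koren \cite{HK16} prove oracle lower bounds for learning with many experts. In our setting the rewards are linear and external regret is easy to minimize.

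\paragraph{Borrowed Ideas.} An adversary that follows the root-to-leaf paths of a binary tree appears in \cite{DDFG24}. Replacing actions by random nearly orthogonal vectors, and dating a strategy by the vectors it correlates with, are ideas of \cite{DFG24}. Inequality \eqref{eq:threshold} is the dyadic factorization of the threshold matrix used in private continual counting \cite{DNPR10,CSS11}. Revealing one new group of tags per query follows the robust zero-chain method \cite{CDHS20}, and our game is a relative of the imitation games used, for example, in \cite{ADF26}. Hiding information in small caps of a round body, and making a smooth function concave by adding a quadratic, are standard devices. The new ingredients are the simulation of smooth fields by beams at every point of the body (Theorem~\ref{thm:sim}) and a field of smoothness $\log^{O(1)}N$ that gains in every round (Lemma~\ref{lem:field}).

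\end{document}
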